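# The Sharp Threshold for PCA via Very Sparse Random Projections: One Smooth Component with Known Coordinate Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Very sparse random projections were proposed as a way to estimate a smooth principal component in $\mathbb R^p$ from $O(p)$ samples while reading $O(1)$ entries of each. We determine exactly when this is possible in the Gaussian model with one smooth component and known coordinate variances, when the number of projections per sample grows. The answer is an explicit number $\Lambda$. If $\Lambda\le1$, every estimator is asymptotically orthogonal to the component. If $\Lambda>1$, a polynomial-time estimator is not. For components whose entries have equal magnitude, we also bound the optimal accuracy on both sides, and find its exact limit when $\Lambda$ exceeds an explicit value. The main step is an information inequality for ferromagnetic Ising models, derived from a correlation inequality of Ding, Song and Sun.

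## 1. Introduction

When data are too large to store or transmit, principal component analysis (PCA) has to work from a small summary of each sample. Pourkamali-Anaraki and Hughes (2014) proposed summaries made of very sparse random projections, which touch a fraction $\gamma$ of the entries. Their most striking prediction concerns smooth principal components (PCs), whose entries are $O(1/\sqrt p)$. For these, $\gamma\propto1/p$ and $n=O(p)$ samples should suffice, so that data access and storage are proportional to the size of the answer.

The prediction rests on a bound for the bias of their estimator as $n\to\infty$. It leaves open what happens when $n$ really is proportional to $p$. Each coordinate is then seen only a bounded number of times, and we show that the leading eigenvector of their covariance estimator is asymptotically orthogonal to the PC. The question is therefore what any estimator can do with so little data.

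We answer it for one smooth PC with known coordinate variances and a growing number of projections. There is a sharp threshold, and it is attained in polynomial time. It is the counterpart, for a bounded number of entries per sample, of the phase transition of full-data PCA.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 summarizes the contributions, and Section 5 states and discusses the results. All proofs are in the supplementary material.

## 2. Related Work

For full data, the leading sample eigenvalue and eigenvector undergo a phase transition (Baik et al., 2005; Paul, 2007). Perry et al. (2018) study when this transition is optimal. For dense projections, rates of estimation are given by Azizyan et al. (2018), Saad-Falcon et al. (2025), and Yang and Wu (2026).

A second line of work observes $O(p)$ entries of a low-rank matrix. Keshavan et al. (2010) obtain nontrivial accuracy from a sufficiently large multiple of $p$ entries, and point out that untrimmed spectral methods fail. Saade et al. (2015) analyze a spectral threshold by methods of statistical physics. Bordenave et al. (2023) and Stephan and Zhu (2024) prove thresholds for particular non-symmetric spectral methods. These results do not give a matching converse for the model studied here.

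A third line concerns sparse random graphs. For binary symmetric observations on pairs of vertices, recovery is impossible below the Kesten–Stigum bound, which depends only on pairwise correlations (Evans et al., 2000; Mossel et al., 2015; Lelarge et al., 2015). Here one sample couples arbitrarily many coordinates through its unknown score, so the observations live on a hypergraph. Gu and Polyanskiy (2023) developed multi-terminal contraction inequalities for hypergraph block models. They proved tightness of the bound for hyperedges of size three and four in certain ranges, and showed that it can fail on hypertrees with larger hyperedges. We prove a contraction inequality of this kind, with the sharp constant, for ferromagnetic hyperedges of every size.

Several of our tools are borrowed:

- The correlation inequality is due to Ding et al. (2023). Bauerschmidt and Dagallier (2024) used it for log-Sobolev inequalities.
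- Estimation by self-avoiding paths follows Massoulié (2014) and Hopkins and Steurer (2017). The latter evaluate such sums by color coding (Alon et al., 1995).
- The local refinement step follows Mossel et al. (2016).
- The Bhattacharyya potential follows Abbe et al. (2021).

## 3. Problem Formulation and Notation

We use the model of Pourkamali-Anaraki and Hughes (2014) with zero mean and one PC $\mathbf v$. Write $v_j=a_j\tau_j/\sqrt p$, where $\tau_j=\pm1$, $a_j\ge0$ and $\sum_ja_j^2=p$. After scaling the noise to unit variance, the samples have entries
$$x_{ij}=\sqrt S\,w_i\,a_j\tau_j+z_{ij},\qquad i\le n,\ j\le p. \tag{3.1}$$
The $w_i$ and $z_{ij}$ are independent standard Gaussians, and $S$ is the known signal-to-noise ratio.

The PC is *smooth*: $a_j\le A$ for a constant $A$, and the empirical law of the $a_j$ converges to a law $\pi$. The coordinate variances $1+Sa_j^2$, and hence the $a_j$, are known. The signs $\tau$ are unknown. We call the PC *flat* if every $a_j=1$, which is the case in which all coordinates have the same variance.

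We observe $\mathbf R_i$ and $\mathbf y_i=\mathbf R_i^T\mathbf x_i$. The matrices $\mathbf R_i\in\mathbb R^{p\times m}$ have independent entries, equal to $\pm1$ with probability $1/(2s)$ each and to $0$ otherwise. The compression factor is $\gamma=m/s$. Sample $i$ *touches* the set $T_i$ of nonzero rows of $\mathbf R_i$. Throughout,
$$p\to\infty,\qquad n/p\to\alpha,\qquad \gamma p\to q, \tag{3.2}$$
with $\alpha,q,S\in(0,\infty)$ fixed. Thus $|T_i|$ is asymptotically Poisson with mean $q$.

The *accuracy* of an estimator $\hat{\mathbf v}$ of unit norm is $\min_\tau\mathbb E\langle\hat{\mathbf v},\mathbf v\rangle^2$. Let $\mathcal A_p$ be its supremum over all estimators. Changing the sign of row $j$ in every $\mathbf R_i$ has the same effect as changing $\tau_j$. Since the estimator can do this at random, we may assume that $\tau$ is uniform on $\{\pm1\}^p$.

Suppose that the entries of one sample on a set $T$ are revealed. Inverting their covariance matrix gives
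$$\mathbb P(\tau_T\mid x_T)\propto\exp\Big\{\frac\beta2\Big(\sum_{j\in T}a_jx_j\tau_j\Big)^2\Big\},\qquad \beta=\frac S{1+S\sum_{j\in T}a_j^2}. \tag{3.3}$$
Put $r_{jk}=\mathbb E[\tau_j\tau_k\mid x_T]$. Let $\rho(a,b)=\mathbb E\,r_{12}^2$, where $T$ consists of two coordinates with magnitudes $a,b$ and a Poisson$(q)$ number of others with independent magnitudes drawn from $\pi$. Define
$$(\mathcal Kf)(a)=\alpha q^2\int\rho(a,b)f(b)\,\pi(db),\qquad \Lambda=\|\mathcal K\|_{L^2(\pi)\to L^2(\pi)}. \tag{3.4}$$
For a flat PC we write $\rho=\rho(1,1)$, so that $\Lambda=\alpha q^2\rho$.

## 4. Our Contributions

All results concern the model of Section 3.

- **Threshold.** When $m\to\infty$, positive limiting accuracy is possible exactly when $\Lambda>1$, and then it is possible in polynomial time.
- **Accuracy.** For flat PCs and $m\to\infty$, the optimal accuracy is of order $\Lambda-1$ near the threshold. Beyond an explicit value of $\Lambda$, we find its exact limit.
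- **Method.** In a ferromagnetic Ising model, noisy observations of many spins say no more about another spin than the sum of their pairwise contributions.
- **Two contrasts.** The covariance estimator fails for all $\alpha,q,S$. Also, with $m=2$ projections, recovery can be possible below the corresponding pairwise bound.

## 5. Main Results

### 5.1. Threshold for PC Recovery

**Theorem 1.** *Consider the model of Section 3.*

*(a) If $\Lambda\le1$, then $\mathcal A_p\to0$. This holds for every sequence $m$, even if all touched entries are revealed.*

*(b) If $\Lambda>1$ and $m\to\infty$, there is a polynomial-time estimator whose accuracy is bounded away from zero.*

The condition $m\to\infty$ includes a fixed measurement ratio $m/p$. Part (a) also covers nonlinear summaries of the touched entries, and estimators that do not know the variances.

The number $\Lambda$ involves only pairs of coordinates. To prove (a), we must rule out a gain from combining the many coordinates of one sample. The key fact is that (3.3) becomes a ferromagnetic Ising model when $\tau_j$ is replaced by $\operatorname{sign}(x_j)\tau_j$.

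For an observation $O$ of a uniform sign $\tau$, call $\eta=\mathbb E[\tau\mid O]$ its *message*. Call $O$ *symmetric* if $\eta$ has a symmetric law, and put
$$Q(O)=\mathbb E\eta^2,\qquad B(O)=\mathbb E\sqrt{1-\eta^2}.$$

**Theorem 2.** *Let $\tau_0,\dots,\tau_k$ follow a zero-field Ising model whose couplings are finite and become nonnegative after flipping some spins. Put $r_{0j}=\mathbb E\tau_0\tau_j$. For $j\ge1$, let $O_j$ be a symmetric observation of $\tau_j$, with independent channels for different $j$. Regard $O=(O_1,\dots,O_k)$ as an observation of $\tau_0$. Then*
$$Q(O)\le\sum_jr_{0j}^2\,Q(O_j). \tag{5.1}$$
*If each $\tilde O_j$ is a symmetric observation obtained by independently post-processing $O_j$, then*
$$0\le B(\tilde O)-B(O)\le\sum_jr_{0j}^2\big(B(\tilde O_j)-B(O_j)\big). \tag{5.2}$$

Inequality (5.1) gives the threshold, and (5.2) gives the exact accuracy below.

### 5.2. Accuracy Above the Threshold

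The neighborhood of a coordinate converges to the following random tree. Each coordinate has Poisson$(\alpha q)$ child samples. Each sample has Poisson$(q)$ child coordinates, with magnitudes drawn from $\pi$, and reveals its entries (3.1) on its parent and children. Depth counts generations of coordinates.

Let $Q_h(a)$ be the value of $Q$ for the sign of a root of magnitude $a$, given the tree and its data down to depth $h$ and the true signs at depth $h$. By the Markov property, $Q_h$ decreases to a limit $Q_*$.

The root message is computed by belief propagation. A sample with parent $0$ receives messages $\eta_j$ from its children. It sends the mean of $\tau_0$ under (3.3) reweighted by $\prod_j(1+\eta_j\tau_j)$. A coordinate sends $\tanh(\sum\operatorname{artanh}\eta)$, with the sum over its child samples.

For a flat PC, define
$$\chi=\frac q\rho\,\mathbb E[r_{12}r_{13}r_{23}],$$
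where the sample has $3+\text{Poisson}(q)$ entries. This number is nonnegative, because (3.3) is ferromagnetic after flipping spins. It does not depend on $\alpha$.

**Theorem 3.** *Let the PC be flat, $\Lambda>1$ and $m\to\infty$. Let $\zeta>0$ solve $\zeta=1-e^{-\Lambda\zeta}$. Then*
$$\frac{\Lambda-1}{\Lambda+\chi}\le\liminf\mathcal A_p\le\limsup\mathcal A_p\le Q_*\le\zeta. \tag{5.3}$$
*If in addition*
$$\Lambda-1>2(1+\chi)\ln\Lambda, \tag{5.4}$$
*then $\mathcal A_p\to Q_*$. The lower bound in (5.3), and the value $Q_*$ under (5.4), are attained to within any fixed $\varepsilon>0$ in polynomial time.*

Since $\zeta\le2(\Lambda-1)$, the transition is continuous and the accuracy near it has order $\Lambda-1$. For every $q$ and $S$, condition (5.4) holds once $\alpha$ is large enough.

### 5.3. Memory, Computation and PC Accuracy Tradeoffs

The projections read about $\alpha q\,p$ entries in total, and store no more nonzero values than that. For a flat PC and $m\to\infty$, Theorem 1 says that recovery is possible exactly when
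$$\text{entries read per coordinate}=\alpha q>\frac1{q\rho}.$$
Extra entries can only increase $\rho$. For a fixed total budget, it is therefore easier to cross the threshold by reading more entries from fewer samples.

As $S\to\infty$ we have $\rho\to1$, and the condition becomes $\alpha q^2>1$. This is the condition for the touched sets to form a giant component. As $S\to0$, expanding (3.3) gives $\rho\sim S^2$. For every $S$, Cauchy–Schwarz gives
$$\rho\ge\frac{(\mathbb E\,\tau_1\tau_2x_1x_2)^2}{\mathbb E\,x_1^2x_2^2}=\frac{S^2}{(1+S)^2+2S^2}.$$
The right side measures the information in the raw product $x_1x_2$. At high $S$ it is only one third of $\rho$, so our estimator uses posterior correlations in place of products.

**Proposition 4.** *For all $\alpha,q,S$ and every sequence $m$, a leading unit eigenvector $\hat{\mathbf v}$ of $\sum_i\mathbf R_i\mathbf y_i\mathbf y_i^T\mathbf R_i^T$ satisfies $\langle\hat{\mathbf v},\mathbf v\rangle\to0$ in probability.*

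Thus the predicted linear scaling is correct, but it needs a different estimator.

Finally, suppose that the touched entries are packed into a fixed number $m$ of projections. For a flat PC, the analogue of $\Lambda$ is
$$\Lambda_m=\alpha\lim_{p\to\infty}\mathbb E\sum_{j\ne k}\mathbb E[\tau_j\tau_k\mid\mathbf R_1,\mathbf y_1]^2 .$$

**Proposition 5.** *Let the PC be flat and $m$ fixed.*

*(a) If $\Lambda_m>1$, positive limiting accuracy is possible in polynomial time.*

*(b) For all $q$ and $S$, $\Lambda_m\le\alpha m(m+1)$.*

*(c) For $m=2$ and every $\alpha>0$, there are $q$ and $S$ with $\liminf\mathcal A_p>0$.*

Taking $\alpha<1/6$ shows that the pairwise criterion can fail for $m=2$. Its exactness in Theorem 1 is thus not a general property of sparse projections.

## 6. Conclusions

For one smooth PC with known coordinate variances and $m\to\infty$, PCA from very sparse random projections has the sharp threshold $\Lambda=1$. For flat PCs we also obtained the exact accuracy under (5.4).

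We have not determined the exact accuracy when (5.4) fails. The corresponding question on ordinary trees was settled by Yu and Polyanskiy (2024). We also leave open the exact threshold for unknown variances, several PCs, or fixed $m$. Data access and storage of the projections are linear in $p$. Our decoder's time and working memory are only shown to be polynomial, with an exponent that grows as $\Lambda\downarrow1$.

## Supplementary Material

Constants $c,C>0$ may depend on the fixed parameters, but not on $p$.

### A. Proof of Theorem 2

We use the following result.

**Correlation inequality** (Ding et al., 2023, Theorem 1.1). *Consider a finite Ising model with nonnegative couplings, and let $\langle\cdot\rangle_g$ denote expectation under the external field $g$. Let $g$ take values in $[-\infty,\infty]$ and $f$ in $[0,\infty]$, never both infinite at one vertex. Then, for every vertex $o$,*
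$$\langle\tau_o\rangle_{g+f}-\langle\tau_o\rangle_{g-f}\le\langle\tau_o\rangle_f-\langle\tau_o\rangle_{-f}.$$

Take $f$ infinite at one vertex $j$ and zero elsewhere. The left side is nonnegative by the FKG inequality. After undoing the spin flips, we obtain for the model of Theorem 2, under any such field $g$,
$$\tfrac12\big|\mathbb E_g[\tau_o\mid\tau_j=1]-\mathbb E_g[\tau_o\mid\tau_j=-1]\big|\le|r_{oj}|. \tag{A.1}$$
Conditioning on $O_j$ amounts to adding the field $\operatorname{artanh}\eta_j$ at $j$.

Next, let a symmetric observation have message law $\nu$. Given the sign $\tau$, its message has law $(1+\tau\eta)\nu(d\eta)$. If $\tau$ has prior mean $b\in(-1,1)$, its posterior mean is $(b+\eta)/(1+b\eta)$. By the symmetry of $\nu$, the variance of this posterior mean is
$$(1-b^2)^2\int\frac{\eta^2}{1-b^2\eta^2}\,\nu(d\eta)\le(1-b^2)\int\eta^2\,\nu(d\eta). \tag{A.2}$$
If $b=\pm1$, the variance is zero.

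*Proof of (5.1).* The martingale $M_j=\mathbb E[\tau_0\mid O_{\le j}]$ starts at zero. The function $\mathbb E[\tau_0\mid O_{<j},\tau_j]$ is affine in $\tau_j$, and its slope $I_j$ satisfies $|I_j|\le|r_{0j}|$ by (A.1). Conditional independence gives
$$M_j-M_{j-1}=I_j\big(\mathbb E[\tau_j\mid O_{\le j}]-\mathbb E[\tau_j\mid O_{<j}]\big).$$
By (A.2), this increment has second moment at most $r_{0j}^2Q(O_j)$. Summing over $j$ proves (5.1).

*Proof of (5.2).* Replace the observations one at a time. To replace $O_j$, condition on all the others. Under this conditioning put
$$P_\pm=\mathbb P(\tau_0=\pm1),\qquad b_\pm=\mathbb E[\tau_j\mid\tau_0=\pm1].$$
The joint law of $\tau_0$ and $\eta_j$ is $P_\pm(1+b_\pm\eta)\nu_j(d\eta)$. The conditional contribution to $B(O)$ is therefore
$$2\sqrt{P_+P_-}\int\phi\,d\nu_j,\qquad \phi(\eta)=\sqrt{(1+b_+\eta)(1+b_-\eta)}.$$

Let $I=(b_+-b_-)/2$. Differentiation gives $\phi''=-I^2/\phi^3$. If we add the field $\operatorname{artanh}\eta$ at $j$, the half-difference $I$ becomes
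$$I(\eta)=\frac12\Big(\frac{b_++\eta}{1+b_+\eta}-\frac{b_-+\eta}{1+b_-\eta}\Big)=\frac{I\,(1-\eta^2)}{\phi(\eta)^2}.$$
By (A.1) with the two vertices exchanged, both $|I|$ and $|I(\eta)|$ are at most $|r_{0j}|$. Hence
$$0\le-\phi''(\eta)=\frac{|I|^{1/2}|I(\eta)|^{3/2}}{(1-\eta^2)^{3/2}}\le\frac{r_{0j}^2}{(1-\eta^2)^{3/2}}.$$

So $\phi$ and $r_{0j}^2\sqrt{1-\eta^2}-\phi$ are both concave. The message of $\tilde O_j$ is a conditional expectation of the message of $O_j$. Jensen's inequality now gives
$$0\le\int\phi\,d\tilde\nu_j-\int\phi\,d\nu_j\le r_{0j}^2\big(B(\tilde O_j)-B(O_j)\big).$$
Multiply by $2\sqrt{P_+P_-}\le1$, average, and sum over $j$. ∎

### B. Proof of Theorem 1(a) and the Upper Bounds in Theorem 3

**Reduction to the tree.** Reveal all touched entries, and call the resulting data $\mathcal D$. The operator norm is at most the Frobenius norm, so
$$\mathcal A_p\le\mathbb E\big\|\mathbb E[\mathbf{vv}^T\mid\mathcal D]\big\|_2\le\Big(\frac1{p^2}\sum_{j,k}a_j^2a_k^2\,\mathbb E\big[\mathbb E[\tau_j\tau_k\mid\mathcal D]^2\big]\Big)^{1/2}.$$

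Each sample touches each coordinate independently with probability $(q+o(1))/p$. For fixed $h$, the depth-$h$ neighborhoods of two random coordinates $j,k$ are therefore disjoint with probability $1-o(1)$. They converge to independent copies of the tree in Section 5.2.

Reveal also every sign at distance at least $h$ from both $j$ and $k$. This can only increase the second moment above. The posterior is a product of the factors (3.3), so the conditional mean of $\tau_j\tau_k$ becomes the product of the two root messages. These are independent given the two neighborhoods. On a fixed finite tree, their second moments are bounded and continuous in the magnitudes. Letting $p\to\infty$ and then $h\to\infty$ gives
$$\limsup\mathcal A_p\le\int a^2Q_*(a)\,\pi(da). \tag{B.1}$$

**The recursion.** Flipping all signs and scores in a subtree preserves its data and negates its message. Thus all subtree observations are symmetric.

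Let $F_h(a)$ be the value of $Q$ for one child sample of a root of magnitude $a$, together with the depth-$h$ subtrees of its children. Condition on the sample's magnitudes and entries, and apply (5.1) to (3.3). A Poisson family seen from one of its members is that member plus an independent Poisson family. Therefore
$$F_h(a)\le\mathbb E\sum_jr_{0j}^2Q_h(a_j)=q\int\rho(a,b)Q_h(b)\,\pi(db).$$

The child samples are conditionally independent given the root sign. By (A.2), each one multiplies the expected posterior variance of the root by at least $1-F_h(a)$. Averaging over their Poisson number gives
$$Q_{h+1}\le1-e^{-\alpha qF_h}\le1-e^{-\mathcal KQ_h}.$$
In the limit, $Q_*\le1-e^{-\mathcal KQ_*}$.

In particular, $Q_*<\mathcal KQ_*$ wherever $Q_*>0$. If $Q_*\ne0$ in $L^2(\pi)$, then
$$\|Q_*\|^2<\langle Q_*,\mathcal KQ_*\rangle\le\Lambda\|Q_*\|^2,$$
so $\Lambda>1$. With (B.1), this proves Theorem 1(a). For a flat PC, the same inequalities give $\limsup\mathcal A_p\le Q_*\le\zeta$. ∎

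### C. Proof of Theorem 1(b)

For $j\ne k$ put
$$\psi^i_{jk}=\mathbb E[\tau_j\tau_k\mid\mathbf R_i,\mathbf y_i],\qquad K_{jk}=n\,\mathbb E(\psi^i_{jk})^2.$$
We have $|\psi^i_{jk}|\le\mathbf 1\{j,k\in T_i\}$. These weights are computed by enumerating $2^{|T_i|}$ sign patterns. This takes polynomial time unless some $|T_i|>\log p$, an event of probability $o(1)$ on which we may abort.

The joint law of the variables $\tau_j\tau_k\psi^i_{jk}$ does not depend on $\tau$. Hence $n\,\mathbb E[\tau_j\tau_k\psi^i_{jk}\mid\tau]=K_{jk}$ for every $\tau$.

**Lemma 6.** *Let $J$ be a set of at least $cp$ coordinates. Suppose that $(K_{jk})_{j,k\in J}$, completed by some diagonal, has all entries in $[c/p,C/p]$ and top eigenvalue $L\ge1+c$. Let $\ell=O(\log p)$ satisfy $L^\ell\ge p$. Then a matrix $X$ indexed by $J$, with zero diagonal, can be computed in polynomial time such that, with new constants,*

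1. *$\mathbb E\,\tau_j\tau_kX_{jk}\ge cL^\ell/p$ for $j\ne k$;*
2. *$\mathbb E\|X\|_F^2\le CL^{2\ell}$;*
3. *$\operatorname{Var}(\tau^TX\tau)=o(p^2L^{2\ell})$.*

*Proof.* For a self-avoiding path $\omega$ in $J$ with edges $e_1,\dots,e_\ell$, define
$$\Gamma(\omega)=\sum_{i_1,\dots,i_\ell\text{ distinct}}\ \prod_{t=1}^\ell\psi^{i_t}_{e_t},\qquad X_{jk}=\sum_{\omega:\,j\to k}\Gamma(\omega).$$
We may assume that $\tau\equiv1$. For a graph $G$, let $K(G)$ be the product of $K_e$ over its distinct edges.

**First moment.** The entries of the Perron eigenvector of $K$ are comparable to each other. It follows that
$$cL^t/p\le(K^t)_{jk}\le CL^t/p\qquad(t\ge1). \tag{C.1}$$
Independence of the samples gives $\mathbb E\Gamma(\omega)=(1+o(1))K(\omega)$. By (C.1), the length-$\ell$ walks from $j$ to $k\ne j$ that repeat a vertex have total weight at most $C\ell^2L^\ell/p^2$. This proves item 1.

**Two fixed paths.** Let $\omega\cap\omega'$ have $\kappa$ components. Each is a common subpath, possibly a single vertex. We claim that
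$$|\mathbb E\,\Gamma(\omega)\Gamma(\omega')|\le(1+o(1))\,C^\kappa K(\omega\cup\omega'). \tag{C.2}$$

Group the terms by the partial matching that pairs $e\in\omega$ with $e'\in\omega'$ when they use the same sample. We have $n\mathbb E\psi_e^2=K_e$ and $n|\mathbb E\psi_e\psi_{e'}|\le Cp^{1-|e\cup e'|}$. A matching therefore contributes at most $K(\omega)K(\omega')$ times one factor for each matched pair:

- $1/K_e$ if $e=e'$;
- $C$ if the two edges share one vertex;
- $C/p$ if they are disjoint.

Matching every common edge with itself, and nothing else, gives $K(\omega\cup\omega')$. Suppose instead that a given set of $b$ common edges is not self-matched. This costs a factor of at most $(C/p)^b$.

An available pair that shares one vertex either meets at an end of a component or contains one of these $b$ edges. There are at most $8\kappa+8b$ such pairs, and at most $\ell^2$ disjoint pairs. Relative to $K(\omega\cup\omega')$, the total is thus at most
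$$\sum_b\binom\ell b(C/p)^b(1+C)^{8\kappa+8b}(1+C/p)^{\ell^2}=(1+o(1))(1+C)^{8\kappa}.$$
This proves (C.2). The argument bounds the sum of the absolute expectations of the individual terms.

**Summing over paths.** Fix $\kappa\ge1$ and the component lengths $t_1,\dots,t_\kappa\ge0$, with sum $t$. There are at most $(2(\ell+1)^2)^\kappa$ choices for the positions and orientations of the components in the two paths.

For each choice, $\omega\cup\omega'$ has $2\ell-t$ edges and $2\ell+2-t-\kappa$ vertices. Cut it at the ends of the components and of the paths. This leaves at most $3\kappa+2$ segments. Sum over the interior vertices of each segment using (C.1), and then over the cut vertices. The number of cut vertices minus the number of segments is $2-\kappa$, so the total weight is at most
$$C^\kappa L^{2\ell-t}p^{2-\kappa}. \tag{C.3}$$

Since $L\ge1+c$, summing $L^{-t}$ over the component lengths costs only another factor $C^\kappa$. Intersecting paths therefore contribute at most
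$$p^2L^{2\ell}\sum_{\kappa\ge1}(C\ell^2/p)^\kappa=o(p^2L^{2\ell})$$
to $\mathbb E(\tau^TX\tau)^2$. By (C.2), disjoint paths contribute at most $(1+o(1))(\mathbb E\,\tau^TX\tau)^2$. This proves item 3.

In $\mathbb E\|X\|_F^2$, the two paths have the same start and the same end. If $\kappa=1$, they coincide and contribute at most $CpL^\ell\le CL^{2\ell}$. If $\kappa\ge2$, the two end components have fixed positions. By (C.3), these pairs contribute at most
$$CL^{2\ell}\sum_{\kappa\ge2}(C\ell^2/p)^{\kappa-2}.$$
This proves item 2.

**Computation.** Randomly color the coordinates with $\ell+1$ colors and the samples with $\ell$ other colors. Keep only the terms whose colors are all distinct. Dynamic programming over sets of used colors evaluates their sum in time $4^\ell p^{O(1)}$.

Each term is kept with the same probability $p_0\ge e^{-2\ell-1}$. Divide by $p_0$ and average over $\lceil p/p_0\rceil$ independent colorings. The result $\tilde X$ is conditionally unbiased for $X$. Two terms are both kept with probability at most $p_0$, so our termwise bounds give $\mathbb E\|\tilde X-X\|_F^2\le CL^{2\ell}/p$. All three items therefore hold for $\tilde X$. ∎

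**Completion of the proof.** Let $m\to\infty$. Given a touched set of bounded size, with probability $1-o(1)$ no column of $\mathbf R_i$ has two nonzero entries. The projections then reveal exactly the touched entries. Hence, uniformly in $j\ne k$,
$$pK_{jk}=\alpha q^2\rho(a_j,a_k)+o(1).$$

The kernel $\rho$ is continuous and vanishes when $ab=0$. It is positive when $ab>0$, because $\mathbb E\,\tau_1\tau_2x_1x_2=Sab$. Choose a small $a_0>0$, not an atom of $\pi$, so that the restriction of $\mathcal K$ to $[a_0,A]$ still has norm greater than one. Take $J=\{j:a_j\ge a_0\}$ and $K_{jj}=\alpha q^2\rho(a_j,a_j)/p$. The top eigenvalue of $K$ converges to this restricted norm, so Lemma 6 applies.

Let $\mathbf u$ be a uniformly chosen row of $X$, extended by zeros, and put $\hat{\mathbf v}=\mathbf u/\|\mathbf u\|$. If $\mathbf u=0$, choose $\hat{\mathbf v}$ arbitrarily. Items 1 and 2 give $\mathbb E|\langle\mathbf u,\mathbf v\rangle|\ge cL^\ell/\sqrt p$ and $\mathbb E\|\mathbf u\|^2\le CL^{2\ell}/p$. By Cauchy–Schwarz,
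$$\mathbb E\langle\hat{\mathbf v},\mathbf v\rangle^2\ge\frac{(\mathbb E|\langle\mathbf u,\mathbf v\rangle|)^2}{\mathbb E\|\mathbf u\|^2}, \tag{C.4}$$
which is bounded away from zero. ∎

### D. Proof of the Lower Bounds in Theorem 3

In the flat tree, replace each boundary sign by an independent noisy copy having correlation $\theta$ with it. Let $Q_h^\theta$ and $B_h^\theta$ be the resulting values at the root. The case $\theta=1$ is the original tree, and $Q_h^\theta$ is nondecreasing in $\theta\in[0,1]$.

**Lemma 7.** *Let $\Lambda>1$ and $\theta>0$. Then $\liminf_hQ_h^\theta\ge(\Lambda-1)/(\Lambda+\chi)$. Under (5.4), $Q_h^\theta\to Q_*$.*

*Proof.* Write $Q=Q_h^\theta$, and let $F$ be the corresponding value for one child sample. The messages of its children satisfy $\mathbb E[\eta_j\mid\tau_j]=Q\tau_j$ and $\mathbb E[\eta_j^2\mid\tau_j]=Q$. Thus $W=\sum_jr_{0j}\eta_j$ satisfies
$$\mathbb E\,\tau_0W=q\rho Q,\qquad \mathbb EW^2=q\rho Q(1+\chi Q).$$
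Cauchy–Schwarz gives $f:=\alpha qF\ge\Lambda Q/(1+\chi Q)$.

Similarly, the sum $W'$ of the messages of all child samples satisfies $\mathbb E\tau_0W'=f$ and $\mathbb EW'^2=f+f^2$. Hence
$$Q_{h+1}^\theta\ge\frac f{1+f}\ge\frac{\Lambda Q_h^\theta}{1+(\Lambda+\chi)Q_h^\theta}.$$
Iterating from $Q_0^\theta=\theta^2$ proves the first claim. It also gives $\liminf_hf\ge(\Lambda-1)/(1+\chi)$.

The quantity $B$ is the Bhattacharyya coefficient of the two conditional laws of an observation. It is therefore multiplicative over conditionally independent observations. If $G_h^\theta$ is its value for one child sample, then $1-G_h^\theta\ge F/2$ and
$$B_{h+1}^\theta=e^{-\alpha q(1-G_h^\theta)}\le e^{-f/2}.$$

Put $\Delta_h=B_h^\theta-B_h^1\ge0$. Inequality (5.2) gives $G_h^\theta-G_h^1\le q\rho\Delta_h$. Consequently
$$\Delta_{h+1}\le B_{h+1}^\theta\,\alpha q\,(G_h^\theta-G_h^1)\le\Lambda e^{-f/2}\Delta_h.$$
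Under (5.4), $\limsup_h\Lambda e^{-f/2}<1$, so $\Delta_h\to0$. Finally, $\sqrt{1-\eta^2}+\eta^2/2$ is concave, and Jensen's inequality gives $0\le Q_h^1-Q_h^\theta\le2\Delta_h$. ∎

It remains to construct noisy boundary signs from the data. For $t\in\{\pm1\}^p$, put $\theta(t)=\langle t,\tau\rangle/p$. Fix a small $\delta>0$.

**Step 1: validation.** Set aside $\lceil\sqrt p\rceil$ samples. In each, choose a uniform ordered pair $j\ne k$ of touched coordinates and form $\psi_{jk}t_jt'_k$. Use zero if there is no such pair.

For fixed $t,t'$ and $\tau$, this variable has mean $c_0\theta(t)\theta(t')+o(1)$, where $c_0>0$ depends only on $q$ and $S$. By Hoeffding's inequality, we can estimate $\theta(t)\theta(t')$ with error $o(1)$ and probability $1-o(1)$. This holds simultaneously for polynomially many pairs constructed without these samples.

**Step 2: a coarse estimator.** Apply Lemma 6 to the other samples, and rescale $X$ so that $\|X\|_F=p$. By the Chebyshev and Markov inequalities, with probability at least $1-\delta-o(1)$ we have $\tau^TX\tau/p^2\ge c_1$, where $c_1>0$ depends on $\delta$.

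Clipping the entries at $\pm2/c_1$ changes this average by at most $c_1/2$. Multiply the clipped matrix by $c_1/2$, and round its entries independently and without bias to $\pm1$. Some row $t$ then has $|\theta(t)|\ge c_1^2/4-o(1)$. Select the row with the largest validated value of $\theta(t)^2$, breaking ties at random, and multiply it by a random sign. With $c_\delta=c_1^2/8$, the output satisfies
$$\mathbb P(|\theta(t)|\ge c_\delta)\ge1-\delta-o(1). \tag{D.1}$$

This procedure is equivariant in law under permutations and sign changes of the coordinates. Its errors $(t_j\tau_j)_j$ are therefore exchangeable and independent of $\tau$.

**Step 3: refinement.** Set aside a second validation set. Run the coarse estimator on the remaining samples to obtain a reference $t^0$, and put $\varsigma=\operatorname{sign}\theta(t^0)$.

Fix $h$. For each coordinate $j$, explore its depth-$h$ neighborhood. Delete the coordinates at depth less than $h$ and the samples that touch them. The neighborhood has size bounded in probability. With probability $1-o(1)$, it is a tree whose projections reveal all its entries.

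Conditionally on the exploration, the undeleted samples form the same model on the undeleted coordinates. Run the coarse estimator on them to obtain $t$, and extend $t$ arbitrarily to the deleted coordinates. Given the exploration, its errors on the undeleted coordinates are exchangeable, and independent of $\tau$ and of the deleted data. Given their mean $\theta$, the errors on the boundary are thus asymptotically independent with mean $\theta$.

Let $u_j^\circ$ be the output of belief propagation with boundary messages $\theta t_k$. The preceding paragraph shows that
$$\mathbb E\,\tau_ju_j^\circ=\bar Q+o(1),\qquad \mathbb E(u_j^\circ)^2=\bar Q+o(1),$$
where $\bar Q=\mathbb EQ_h^{|\theta|}\ge Q_h^{c_\delta}-\delta-o(1)$ by (D.1).

The algorithm does not know $\theta$. It uses the validated estimate $\hat\theta$ of $\theta(t)\theta(t^0)/|\theta(t^0)|$, clipped to $[-1,1]$. Let $u_j$ be the output with boundary messages $\hat\theta t_k$, and set $u_j=0$ if the construction fails.

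On the event $|\theta(t^0)|\ge c_\delta$, we have $\hat\theta-\varsigma\theta\to0$ in probability. Belief propagation is continuous and odd in its boundary messages, so $u_j-\varsigma u_j^\circ\to0$ in probability on this event. All messages are bounded by one. Hence, uniformly in $j$,
$$\mathbb E\,\varsigma\tau_ju_j\ge\bar Q-2\delta-o(1),\qquad \mathbb Eu_j^2\le\bar Q+\delta+o(1).$$

By (C.4), the estimator $\mathbf u/\|\mathbf u\|$ has accuracy at least
$$\bar Q-5\delta-o(1)\ge Q_h^{c_\delta}-6\delta-o(1).$$
It runs in polynomial time for fixed $\delta$ and $h$. Choose $\delta$ small and then $h$ large, and apply Lemma 7. ∎

### E. Proofs of Propositions 4 and 5

*Proposition 4.* Put $\mathbf d_i=\mathbf R_i\mathbf y_i$ and $\mathbf C=\sum_i\mathbf d_i\mathbf d_i^T$. With probability bounded below, $\mathbf R_i$ has exactly one nonzero entry. Then $\|\mathbf d_i\|^2$ is the square of a Gaussian with variance at least one. So $\|\mathbf C\|_2\ge\max_i\|\mathbf d_i\|^2\to\infty$ in probability.

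The number $N_i$ of nonzero entries of $\mathbf R_i$ has bounded moments, also conditionally on $j\in T_i$. Moreover, $\|\mathbf d_i\|_1\le N_i^2\max_{k\in T_i}|x_{ik}|$. Hence the variables $\|\mathbf d_i\|_1^2\mathbf 1\{j\in T_i\}$ have first and second moments $O(1/p)$. For fixed $\tau$, they are independent over $i$. Since
$$|(\mathbf{Cv})_j|\le\frac A{\sqrt p}\sum_i\|\mathbf d_i\|_1^2\,\mathbf 1\{j\in T_i\},$$
we get $\mathbb E\|\mathbf{Cv}\|^2=O(1)$. Thus $|\langle\hat{\mathbf v},\mathbf v\rangle|\le\|\mathbf{Cv}\|/\|\mathbf C\|_2\to0$ in probability. ∎

*Proposition 5.* Here $pK_{jk}\to\Lambda_m$, so (a) follows from Lemma 6 and (C.4).

For (b), note that in the limit the columns have disjoint supports of independent Poisson$(q/m)$ sizes. The projections depend on $\tau$ only through $U=\mathbf R_1^T\tau$, so revealing $U$ can only increase $\Lambda_m$.

In a column with $k\ge2$ nonzero entries and sum $U_1$, each pair has conditional correlation $\pm(U_1^2-k)/(k(k-1))$. The expected squares sum to $2$ over ordered pairs. Between columns of sizes $k,k'\ge1$, the correlations are $\pm U_1U_2/(kk')$. Each ordered pair of columns thus contributes at most $1$. The total is at most $2m+m(m-1)$.

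For (c), we use the standard entropy count for planted models. Let $I_1=\lim_pI(\tau;\mathbf y_1\mid\mathbf R_1)$. As $S\to\infty$, the vector $\mathbf y_1/\sqrt S$ tends to $w_1U$, which determines $U_1/U_2$ when $U_2\ne0$. Lower semicontinuity of mutual information gives
$$\liminf_{S\to\infty}I_1\ge\mathbb P(U_2\ne0)\,H(U_1\mid\mathbf R_1).$$
The right side diverges as $q\to\infty$. We may therefore choose $q$ and $S$ with $\alpha I_1>\ln2$.

Suppose that $\mathcal A_p\to0$ along a subsequence. A posterior draw $\tau'$ given the first $i$ samples is an estimator, so $\mathbb E\theta(\tau')^2\to0$ uniformly in $i\le n$. For $k$ random distinct coordinates, the expected squared posterior mean of their product is $\mathbb E\theta(\tau')^k+o(1)=o(1)$.

The signs touched by the next sample are thus asymptotically uniform given the past. Each sample then adds at least $I_1-o(1)$ to the mutual information with $\tau$. This gives $nI_1-o(n)\le p\ln2$, a contradiction. ∎
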